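\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\renewcommand{\Pr}{{\bf Pr}}
\newcommand{\E}{{\bf E}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\Inf}{{\rm Inf}}
\newcommand{\Poi}{{\rm Poi}}

\begin{document}

\title{Tight Bounds for Adaptive Junta Testing and the Threshold for $O(1/\epsilon)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
Bshouty and Haddad recently showed that $k$-juntas are testable with $O(k2^k+1/\epsilon)$ queries, and hence with $O(1/\epsilon)$ queries when $\epsilon\le 1/(k2^k)$. We determine how far this can be improved. For all $k\ge2$ and $0<\epsilon<1/2$, the adaptive query complexity of testing $k$-juntas under the uniform distribution, in the worst case over the number of variables, is
$$\Theta\left(k\log k+\frac{L}{\epsilon\log L}\right),\qquad\mbox{where } L=\log(4+2^k\epsilon).$$
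With one-sided error it is $\Theta(k\log k+L/\epsilon)$. Thus $O(1/\epsilon)$ queries suffice if and only if $\epsilon=O(2^{-k})$, and the term $k2^k$ can be replaced by $2^k$ but by nothing of smaller order.

For $\epsilon\ge2^{-k/2}$, the two-sided bound is $\Theta(k\log k+k/(\epsilon\log k))$. In particular, the $O(k\log k+k/\epsilon)$ tester of Blais (2009) is not optimal: when $2^{-k/2}\le\epsilon\le1/\log^2k$, two-sided error saves a factor of $\Theta(\log k)$.
\end{abstract}

\section{Introduction}
Property testing began with the works of Blum, Luby, and Rubinfeld~\cite{BLR} and Rubinfeld and Sudan~\cite{RS}. One of its basic problems, introduced by Fischer et al.~\cite{FKRSS}, is to test the class $k$-\textsc{Junta} of functions $f:\{0,1\}^n\to\{0,1\}$ that depend on at most $k$ variables.

A {\it testing algorithm} for this class makes adaptive black-box queries to $f$. It must accept with probability at least $2/3$ if $f$ is a $k$-junta. It must reject with probability at least $2/3$ if $f$ is {\it $\epsilon$-far} from every $k$-junta $g$, that is, $\Pr_x[f(x)\ne g(x)]\ge\epsilon$ for a uniform $x$. It has {\it one-sided error} if it accepts every $k$-junta with probability~$1$. Let $Q(k,\epsilon)$ be the least number of queries that suffices for every $n$, and let $Q_1(k,\epsilon)$ be the same quantity for one-sided error.

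Blais~\cite{Blais09} proved $Q_1(k,\epsilon)=O(k\log k+k/\epsilon)$. Sa\u{g}lam~\cite{Saglam}, improving on Chockler and Gutfreund~\cite{CG}, proved $Q(k,\epsilon)=\Omega(k\log k)$, which settles the problem for constant $\epsilon$. For small $\epsilon$ there is the general lower bound $\Omega(1/\epsilon)$~\cite{BG,Fischer}, which is a factor of $k$ below Blais's bound. Bshouty and Haddad~\cite{BH} showed that this factor eventually disappears: $Q(k,\epsilon)=O(k2^k+1/\epsilon)$. Their result leaves two questions. Must $\epsilon$ be exponentially small before $O(1/\epsilon)$ queries suffice? And what is the complexity above that threshold?

We answer both questions. Throughout the paper, logarithms are to base $2$ and
$$L:=\log(4+2^k\epsilon).$$
Note that $L=\Theta(k)$ when $\epsilon\ge2^{-k/2}$, and $L=\Theta(1)$ when $\epsilon=O(2^{-k})$. Figure~\ref{Table1} compares our bounds with the earlier ones.

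\renewcommand{\arraystretch}{1.5}
\begin{figure}[h!]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
{\bf Error}&{\bf Query Complexity}&{\bf $=O(1/\epsilon)$ for}&{\bf Reference}\\
\hline\hline
Two-sided&$O(k2^k+1/\epsilon)$&$\epsilon\le1/(k2^k)$&\cite{BH}\\
\cline{2-4}
&$\Omega(k\log k+1/\epsilon)$&&\cite{BG,Fischer,Saglam}\\
\cline{2-4}
&$\Theta(k\log k+L/(\epsilon\log L))$&exactly $\epsilon=O(2^{-k})$&This Paper\\
\hline
One-sided&$O(k\log k+k/\epsilon)$&&\cite{Blais09}\\
\cline{2-4}
&$\Theta(k\log k+L/\epsilon)$&exactly $\epsilon=O(2^{-k})$&This Paper\\
\hline
\end{tabular}
\end{center}
\caption{Adaptive testing of $k$-\textsc{Junta} under the uniform distribution.}
\label{Table1}
\end{figure}

\begin{theorem}\label{Th1}
For all $k\ge2$ and $0<\epsilon<1/2$, with absolute implied constants,
$$Q(k,\epsilon)=\Theta\left(k\log k+\frac{L}{\epsilon\log L}\right)\quad\mbox{and}\quad Q_1(k,\epsilon)=\Theta\left(k\log k+\frac{L}{\epsilon}\right).$$
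\end{theorem}

This gives the best possible form of the junta tester of~\cite{BH}, together with a tradeoff between the additive term and the coefficient of $1/\epsilon$.

\begin{theorem}\label{Th2}
Let $k\ge2$ and $0<\epsilon<1/2$.
\begin{enumerate}
\item\label{T21} $Q_1(k,\epsilon)=O(2^k+1/\epsilon)$.
\item\label{T22} $Q(k,\epsilon)=O(1/\epsilon)$ if and only if $\epsilon=O(2^{-k})$. The same holds for $Q_1$.
\item\label{T23} For every $\phi\ge2$, $Q(k,\epsilon)=O(k\log k+2^{k-\phi\log\phi}+\phi/\epsilon)$.
\item\label{T24} If $\psi\ge0$ and $\phi\ge2$ satisfy $Q(k,\epsilon)\le\psi+\phi/\epsilon$ for all $\epsilon$, then $\psi+\phi\ge2^{k-O(\phi\log\phi)}$. In particular, for constant $\phi$ and large $k$, $\psi=\Omega(2^k)$.
\end{enumerate}
\end{theorem}

We study only the class $k$-\textsc{Junta}, and make no claim about the other classes treated in~\cite{BH}.

\subsection*{Motivation}
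First, the term $k2^k$ in~\cite{BH} is the price of finding every relevant block, including those of tiny influence. A tester is not obliged to find them, so one might hope for ${\rm poly}(k)+O(1/\epsilon)$ queries. Theorem~\ref{Th2} rules this out. With a polynomial additive term, the best coefficient of $1/\epsilon$ is $\Theta(k/\log k)$.

Second, Theorem~\ref{Th1} improves Blais's bound whenever $\epsilon=o(1/\log k)$, and not just for exponentially small $\epsilon$. Our tester may reject without having found $k+1$ relevant variables, because it can infer statistically that more of them exist.

Finally, the theorem separates the two types of error. For $2^{-k/2}\le\epsilon\le1/\log^2k$, Blais's tester is optimal among one-sided testers, and $Q_1/Q=\Theta(\log k)$.

\subsection{Previous Technique}
Blais's tester~\cite{Blais09,BWY} randomly partitions the variables into ${\rm poly}(k)$ blocks. It repeatedly draws two points that agree on the relevant blocks found so far. When their values differ, a binary search finds another relevant block. Each of the $k+1$ blocks may cost $\Theta(1/\epsilon)$ draws. Bshouty and Haddad~\cite{BH} instead find all the relevant blocks of a junta with $O(k2^k)$ queries, and then verify the outcome on $O(1/\epsilon)$ pairwise independent points.

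The work closest to ours is that of Bao, Gao, and Yao~\cite{BGY}. They prove that the {\it quantum} query complexity is $\Theta(\sqrt{L/\epsilon})$ for $n\ge2k$ and $\epsilon\le1/8$. We use three of their ideas.
\begin{enumerate}
\item They reduce junta testing to a support size problem for random {\it sets}, and solve that problem with $\Theta(k/(\epsilon\log k))$ independent samples. This builds on work on support size~\cite{VV,WY,FH}; the case of singletons was settled independently by Wang~\cite{Wang}.
\item They obtain the parameter $L$ by first recovering all but $O(L)$ relevant variables, using the fact that a point with a rare value reveals many variables.
\item Their hard functions are parities selected by an address, with column probabilities drawn from distributions with matching moments. Addressing functions were used earlier for juntas in~\cite{AS,RT,ABRW}.
\end{enumerate}
For Boolean functions, the random sets in~\cite{BGY} come from quantum Fourier sampling, which a classical tester does not have. Their recovery procedure is quantum as well.

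\subsection{Our Technique}
Our main new tool, in Section~\ref{SecSampler}, is a classical substitute for Fourier sampling. A single binary search is not enough, since it returns one variable and may keep returning the same popular ones. We explore a random binary tree of subcubes through one point, and stop at subcubes where the function looks like a constant or a literal. The output is a set $S$ of relevant blocks, at an expected cost of two queries plus $O(\log k)$ per element. We prove that the influence of {\it every} set $I$ of blocks is at most
$$O\left(\E|S\cap I|+\frac{\E|S|}{r}\right),$$
where $r=O(\log k)$ is the depth of the tree. The factor $1/r$ is what gives the saving. With $O(k/(\epsilon r))$ samples we can remove popular variables until $\E|S|$ is a small multiple of $\epsilon r$, and then the second term is a small multiple of $\epsilon$. Section~\ref{SecCounter} counts the remaining relevant blocks with a variant of the estimator of~\cite{BGY}.

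To replace $k$ by $L$, Section~\ref{SecFinder} finds $\min(k+1,\lceil\log(1/\epsilon)\rceil)$ disjoint sets, each containing a relevant variable, with $O(1/\epsilon+k)$ queries in total. The idea is that a successful draw of probability $p$ can be turned into about $\log(1/p)$ such sets at a cost independent of $n$. The waiting times therefore behave like a geometric series. Section~\ref{SecTester} combines the three procedures.

For the lower bounds, in Section~\ref{SecLower}, we use a Poisson version of the hard functions of~\cite{BGY}. A classical query reveals at most one independent row of a random matrix, so the moment matching method of~\cite{WY} applies. The two theorems are derived in Section~\ref{SecResults}.

\section{Definitions and Preliminary Results}
For a set $A$ of coordinates, $\overline A$ is its complement, $x_A\circ y_{\overline A}$ is the point that agrees with $x$ on $A$ and with $y$ elsewhere, and $x\oplus A$ is $x$ with the coordinates in $A$ flipped. Random points are uniform unless stated otherwise. We fix $\eta=1/24$.

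The {\it influence} of $A$ is $\Inf_f(A)=\Pr_{x,y}[f(x_{\overline A}\circ y_A)\ne f(x)]$. This is half of the quantity used in~\cite{BH}, and it is at most $1/2$.

\begin{lemma}[\cite{FKRSS}]\label{InfLemma}
$\Inf_f(A)\le\Inf_f(A\cup B)\le\Inf_f(A)+\Inf_f(B)$.
\end{lemma}

A partition of $[n]$ into {\it blocks} $Y_1,\ldots,Y_m$ is {\it good} if $\Inf_f(\overline U)\ge\epsilon/4$ for every union $U$ of $k$ blocks. The following is Lemma~2 in~\cite{BWY}.

\begin{lemma}\label{Partition}
Let $m=ck^2$ for a large enough constant $c$, and put each coordinate in one of $m$ blocks uniformly and independently. If $f$ is $\epsilon$-far from every $k$-junta, then the partition is good with probability at least $5/6$.
\end{lemma}

A {\it witness} for a set $A$ in $f$ is a point $a$ with $f(a)\ne f(a\oplus A)$. A set that has a witness contains a relevant coordinate. If $A$ is the disjoint union of $A_1$ and $A_2$, then either $a$ is a witness for $A_1$ or $a\oplus A_1$ is a witness for $A_2$, and one query tells which. Hence, given a partition of $A$ into $m$ parts, {\it binary search} finds a witness for one of the parts with $O(\log m)$ queries.

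A {\it $j$-system} is a list of $j$ disjoint subsets of $[n]$, each contained in a single block and each given with a witness in $f$. Several of them may lie in the same block. We write $X$ for the union of the sets of the current system, and put $Z_i=Y_i\setminus X$ and $Z_I=\bigcup_{i\in I}Z_i$.

\begin{lemma}\label{System}
Consider any $j$-system.
\begin{enumerate}
\item If $f$ is a $k$-junta, then $j\le k$, and at most $k-j$ of the sets $Z_i$ contain a relevant coordinate.
\item If the partition is good and $j\le k$, then $\Inf_f(Z_{[m]\setminus J})\ge\epsilon/4$ for every $J\subseteq[m]$ with $|J|\le k-j$. In particular, $\Inf_f(\overline X)\ge\epsilon/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, $X$ contains at least $j$ relevant coordinates. For item 2, the complement of $Z_{[m]\setminus J}$ is $X\cup Z_J$, which is covered by $k$ blocks. Now use Lemma~\ref{InfLemma}.\qed
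\end{proof}

A {\it trial} draws $x,y$ and queries $x$ and $x'=x_X\circ y_{\overline X}$. It {\it succeeds} if $f(x)\ne f(x')$, which has probability $\Inf_f(\overline X)$. After a success, binary search over the blocks {\it extends} the system by one set with $O(\log k)$ queries.

We use two more known results. The first is the Poisson Poincar\'e inequality; see~\cite[Theorem~18.7]{LP}.

\begin{lemma}\label{Poincare}
Let $P=(P_A)_A$ be a finite vector of independent Poisson variables, and let $F$ be a bounded function. With ${\bf e}_A$ denoting the unit vectors,
$$\Var[F(P)]\le\sum_A\E[P_A]\cdot\E\left[(F(P+{\bf e}_A)-F(P))^2\right].$$
\end{lemma}

\begin{lemma}[\cite{Saglam}]\label{SaglamLemma}
For $k\ge2$ and $0<\epsilon<1/2$, $Q(k,\epsilon)=\Omega(k\log k)$.
\end{lemma}

\section{Relevant Sets Finder}\label{SecFinder}
In this section, we show that the first $\log(1/\epsilon)$ sets of a system together cost only $O(1/\epsilon)$ trials. We begin by extracting many sets from one point with a rare value. The halving step in the proof comes from distribution-free junta testing~\cite{LCSSX}.

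\begin{lemma}\label{Split}
There is a procedure {\bf Split}$(G,z,t)$ that, given a black box for $G:\{0,1\}^n\to\{0,1\}$ and a point $z$ with $G(z)=1$, makes $O(t^2)$ queries and returns at most $t$ disjoint sets with witnesses in $G$. For every integer $0\le s\le t$, it returns fewer than $s$ sets with probability at most $2^s\Pr_y[G(y)=1]$.
\end{lemma}
\begin{proof}
Start with no sets. Suppose we have $A_1,\ldots,A_j$ with $j<t$. Draw a uniform $D\subseteq[n]$. For each $i$, use one query to get a witness for one of $A_i\cap D$ and $A_i\setminus D$, and call that set $A_i'$. Let
$$D'=\Big(D\setminus\bigcup_iA_i\Big)\cup\bigcup_i(A_i\setminus A_i').$$
This set is disjoint from every $A_i'$. If $G(z\oplus D')=0$, then $z$ is a witness for $D'$, and we continue with $A_1',\ldots,A_j',D'$. Otherwise, we stop and return $A_1,\ldots,A_j$.

We have $D'=D\,\triangle\bigcup_{i\in I}A_i$ for some $I\subseteq[j]$. For each fixed $I$, the set on the right is uniform. So we stop in this round with probability at most $2^j\Pr_y[G(y)=1]$. Summing over $j<s$ gives the bound. Each round makes $j+1\le t$ queries.\qed
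\end{proof}

\begin{lemma}\label{Find}
Let $t=\min(k+1,\lceil\log(1/\epsilon)\rceil)$. Algorithm~\ref{AlgFind} makes $O(1/\epsilon+k)$ queries, and either fails or returns a $t$-system. If the partition is good, it fails with probability at most $\eta$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Find}\label{AlgFind}
\begin{algorithmic}[1]
\STATE Start with the empty system. Fail if more than $32/(\eta\epsilon)$ trials are needed in total.
\WHILE{the system has $j<t$ sets}
\STATE Make trials until one succeeds, with points $x,x'$. Extend to a $(j+1)$-system.
\STATE Draw $u\in\{0,1\}^n$. With $X$ as in these trials, let $G(y)=f(y)\oplus f(y_X\circ u_{\overline X})$.
\STATE Choose $z\in\{x,x'\}$ with $G(z)=1$. Run {\bf Split}$(G,z,t)$ and convert its output into a system of the same size.
\STATE Keep the larger of the two systems.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{proof}
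Since $x_X=x'_X$ and $f(x)\ne f(x')$, we have $G(x)\ne G(x')$, so $z$ exists. If $a$ is a witness for $A$ in $G$, then either $a$ is a witness for $A$ in $f$, or $a_X\circ u_{\overline X}$ is a witness for $A\cap X$ in $f$. Binary search then gives a subset of $A$ that lies in one block and has a witness in $f$. This is the conversion.

There are at most $t$ iterations. Apart from the trials, they make $O(t^3+t^2\log k)$ queries. This is $O(t^4+\log^2k)=O(1/\epsilon+k)$, because $2^t\le2/\epsilon$.

Suppose the partition is good, and ignore the limit on the number of trials. Define $\Psi(j)=2^j$ for $j<t$, and $\Psi(t)=2/\epsilon$. Condition on the history before an iteration that starts with $j$ sets, and let $j'$ be the number of sets after it. Let $p=\Inf_f(\overline X)$, so that $\epsilon/4\le p\le1/2$. The expected number of trials in the iteration is $1/p$.

Let $s=\min(t,\lfloor\log(1/(2p))\rfloor)$. Whether $s<t$ or $s=t$, we have $\Psi(s)\ge1/(4p)$. Since $\E_u\Pr_y[G(y)=1]=p$, Lemma~\ref{Split} gives $\Pr[j'\ge s]\ge1-2^sp\ge1/2$. Also $j'>j$, so $\Psi(j')\ge2\Psi(j)$. Therefore,
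$$\E[\Psi(j')-\Psi(j)]\ge\frac12\E[\Psi(j')]\ge\frac1{16p}.$$
Summing over the iterations, the expected total number of trials is at most $16\Psi(t)=32/\epsilon$. Markov's inequality completes the proof.\qed
\end{proof}

\section{Relevant Blocks Sampler}\label{SecSampler}
We first give a sampler for a function $g:\{0,1\}^m\to\{0,1\}$, and then apply it to blocks. It has an integer parameter $r\ge1$.

Let $B\subseteq[m]$. The {\it code points} of $\{0,1\}^B$ are the all-zero point $0$ and, for each $c\le\lceil\log(m+1)\rceil$, the point whose $i$th coordinate is the $c$th binary digit of $i$. Any two distinct $1$-juntas (constants or literals) differ on some code point. So at most one $1$-junta agrees with a given $h:\{0,1\}^B\to\{0,1\}$ on all the code points. If there is one, we call it the {\it candidate} of $h$.

For a bit $b$, the procedure {\bf Check}$(h,b)$ makes $O(r+\log m)$ queries. It {\it passes} if all the following conditions hold.
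\begin{enumerate}
\item $h$ has a candidate $\kappa$, and $\kappa$ is not the constant $1-b$.
\item If $\kappa$ is a literal of coordinate $i$, then $h$ agrees with $\kappa$ at $0\oplus\{i\}$.
\item $h$ agrees with $\kappa$ at $r$ fresh random {\it test points}.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Explore$(g,r)$}\label{AlgExplore}
\begin{algorithmic}[1]
\STATE Draw independent $w,w'\in\{0,1\}^m$, and let $b=1-g(w')$.
\STATE\label{Gate} {\bf if} $g(w)\ne b$ {\bf then} return $S=\emptyset$.
\STATE Find a relevant coordinate $i$ by binary search between $w$ and $w'$. Let $S=\{i\}$.
\STATE Run Visit$([m],0)$ and return $S$.
\end{algorithmic}
\smallskip
{\bf Procedure} Visit$(B,d)$
\begin{algorithmic}[1]
\STATE Let $h(y)=g(y_B\circ w_{\overline B})$ for $y\in\{0,1\}^B$.
\IF{{\bf Check}$(h,b)$ passes}
\STATE If the candidate is a literal, add its coordinate to $S$.
\ELSE
\STATE Find two distinct relevant coordinates of $h$ and add them to $S$.
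\STATE If $d<r$, put each element of $B$ in $B_0$ or $B_1$ uniformly and independently, and run Visit$(B_0,d+1)$ and Visit$(B_1,d+1)$.
\ENDIF
\end{algorithmic}
\end{algorithm}

The two coordinates in Visit are found as follows. When the check does not pass, no $1$-junta agrees with $h$ on the queried points together with $w_B$. Here we use that $h(w_B)=b$, which excludes the constant $1-b$. So two of these points have different values, and binary search gives a relevant coordinate $i$. No function of coordinate $i$ alone fits the points, so two of them agree at $i$ and have different values. A second binary search gives a relevant coordinate other than $i$.

\begin{lemma}\label{Explore}
For every $g$, Algorithm~\ref{AlgExplore} returns a set $S$ with $|S|\le2^{r+2}$, and a witness for $\{i\}$ for each $i\in S$. Its expected number of queries is $2+O((r+\log m)\E|S|)$. For every $I\subseteq[m]$,
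$$\Inf_g(I)\le2\,\E|S\cap I|+\frac{20}{r}\,\E|S|.$$
\end{lemma}
\begin{proof}
The witnesses come from the binary searches or from condition 2 of the check. Let $N$ be the number of calls to Visit. Then $N<2^{r+1}$ and $|S|\le1+2N\le2^{r+2}$. The number of queries is $2+O((r+\log m)N)$.

\medskip\noindent{\bf The size of the tree.} We show that
\begin{equation}\label{EqN}
\E[N]\le4\,\E|S|.
\end{equation}
Condition on the algorithm not stopping in step~\ref{Gate}; otherwise $N=|S|=0$. Then $|S|\ge1$ and $N=1+2N'$, where $N'$ is the number of splits. Call a split {\it useful} if it separates the two coordinates just found in that call. Given the past, each split is useful with probability $1/2$, so the expected number of useful splits is $\E[N']/2$.

At any time, the leaves of the tree built so far partition $[m]$. The number of leaves that meet the final set $S$ starts at $1$, never decreases, and never exceeds $|S|$. Each useful split increases it. Hence $\E[N']\le2\,\E[|S|-1]$, which gives (\ref{EqN}) and the bound on the queries.

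\medskip\noindent{\bf The full tree.} For the analysis, draw in advance all the splits down to depth $r$ and all the test points. This defines a set $B_\sigma$ and a restriction $h_\sigma(y)=g(y_{B_\sigma}\circ w_{\overline{B_\sigma}})$ for every binary string $\sigma$ of length at most $r$. Whether or not $g(w)=b$, define the following indicators:
\begin{itemize}
\item $C_\sigma$ indicates that {\bf Check}$(h_\sigma,b)$ passes;
\item $R_\sigma$ indicates that the check passes at no proper prefix of $\sigma$;
\item $K_\sigma$ indicates that $h_\sigma$ has a candidate that is a literal of a coordinate in $I$;
\item $V_\sigma=R_\sigma\cdot{\bf 1}[g(w)=b]$ indicates that the algorithm visits $\sigma$.
\end{itemize}
Let $\Phi_\sigma=\Inf_{h_\sigma}(I\cap B_\sigma)$ and $\pi_\sigma=\Pr_y[h_\sigma(y)=b]$. Of two points with different values, one has value $b$. So $\Phi_\sigma\le2\pi_\sigma$.

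Let ${\cal F}_\sigma$ consist of all the random choices other than $w_{B_\sigma}$. It determines $b$, and it determines the restrictions at $\sigma$ and at all its prefixes, because their sets contain $B_\sigma$. It therefore determines $C_\sigma,R_\sigma,K_\sigma,\Phi_\sigma$ and $\pi_\sigma$. Given ${\cal F}_\sigma$, the string $w_{B_\sigma}$ is uniform. Thus
\begin{equation}\label{EqV}
\E[V_\sigma\mid{\cal F}_\sigma]=R_\sigma\pi_\sigma.
\end{equation}
For $|\sigma|<r$, Lemma~\ref{InfLemma} gives
$$\Phi_\sigma\le\Inf_{h_\sigma}(I\cap B_{\sigma0})+\Inf_{h_\sigma}(I\cap B_{\sigma1})=\E[\Phi_{\sigma0}+\Phi_{\sigma1}\mid{\cal F}_\sigma].$$
Since $R_{\sigma0}=R_{\sigma1}=R_\sigma(1-C_\sigma)$, it follows that
$$\E[R_\sigma\Phi_\sigma]\le\E[R_\sigma C_\sigma\Phi_\sigma]+\E[R_{\sigma0}\Phi_{\sigma0}]+\E[R_{\sigma1}\Phi_{\sigma1}].$$
Iterating from the root, we get, for every $d\le r$,
\begin{equation}\label{EqTree}
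\Inf_g(I)\le\sum_{|\sigma|<d}\E[R_\sigma C_\sigma\Phi_\sigma]+\sum_{|\sigma|=d}\E[R_\sigma\Phi_\sigma].
\end{equation}
We bound the right side in three parts.

\medskip\noindent{\bf Part I: the last level.} As $N=\sum_\sigma V_\sigma$, we may choose $d$ so that $\sum_{|\sigma|=d}\E[V_\sigma]\le\E[N]/r$. By $\Phi_\sigma\le2\pi_\sigma$ and (\ref{EqV}), the second sum in (\ref{EqTree}) is at most $2\E[N]/r$.

\medskip\noindent{\bf Part II: literals in $I$.} In the same way, $\E[R_\sigma C_\sigma K_\sigma\Phi_\sigma]\le2\E[V_\sigma C_\sigma K_\sigma]$. The nodes with $V_\sigma C_\sigma K_\sigma=1$ have disjoint sets $B_\sigma$, and each adds an element of $I\cap B_\sigma$ to $S$. So these terms sum to at most $2\E|S\cap I|$.

\medskip\noindent{\bf Part III: other candidates.} Fix all the random choices except the test points of $\sigma$. This fixes $R_\sigma,K_\sigma,\Phi_\sigma$ and $\pi_\sigma$. Suppose $K_\sigma=0$ and conditions 1 and 2 of the check hold, with candidate $\kappa$. Let $\alpha=\Pr_y[h_\sigma(y)\ne\kappa(y)]$.

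Since $\kappa$ does not depend on $I$, we have $\Phi_\sigma\le2\alpha$. Since $\kappa$ takes the value $b$ on at least half of the points, $\alpha+\pi_\sigma\ge1/2$. Hence $\max(\alpha,\pi_\sigma)\ge1/4$, and
$$\Phi_\sigma\le2\min(\alpha,\pi_\sigma)\le8\alpha\pi_\sigma.$$
The check passes with probability $(1-\alpha)^r$, and $8\alpha(1-\alpha)^r\le8/(er)\le3/r$. Therefore,
$$\E[R_\sigma C_\sigma(1-K_\sigma)\Phi_\sigma]\le\frac3r\,\E[R_\sigma\pi_\sigma]=\frac3r\,\E[V_\sigma].$$
These terms sum to at most $3\E[N]/r$.

\medskip
Together, the three parts give $\Inf_g(I)\le2\E|S\cap I|+5\E[N]/r$. Now apply (\ref{EqN}).\qed
\end{proof}

We return to $f$ and a system with union $X$. The procedure {\bf Sample}$(X,r)$ draws fresh $u,v\in\{0,1\}^n$ and runs Explore$(g,r)$ on $g(w)=f(x(w))$. Here $x(w)$ agrees with $v$ on every $Z_i$ with $w_i=1$, and with $u$ elsewhere.

\begin{lemma}\label{Sample}
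{\bf Sample}$(X,r)$ returns $S\subseteq[m]$ with $|S|\le2^{r+2}$ and, for each $i\in S$, a subset of $Z_i$ with a witness in $f$. Its expected number of queries is $2+O((r+\log k)\E|S|)$. For every $I\subseteq[m]$,
$$\Inf_f(Z_I)\le4\,\E|S\cap I|+\frac{40}{r}\,\E|S|.$$
\end{lemma}
\begin{proof}
The points $x(w)$ and $x(w\oplus\{i\})$ differ only inside $Z_i$, which gives the witnesses. For fixed $w$ and $A\subseteq[m]$, the point $x(w)$ is uniform, and $x(w\oplus A)$ is obtained from it by drawing the coordinates in $Z_A$ afresh. So, for a uniform $A\subseteq I$,
\begin{align*}
\E_{u,v}[\Inf_g(I)]&=\E_A[\Inf_f(Z_A)]\\
&=\frac12\E_A[\Inf_f(Z_A)+\Inf_f(Z_{I\setminus A})]\ge\frac12\Inf_f(Z_I).
\end{align*}
Now average Lemma~\ref{Explore} over $u$ and $v$.\qed
\end{proof}

\section{Support Counter}\label{SecCounter}
This section follows the method of~\cite{BGY}: Poisson sampling, weights built from a Fej\'er kernel, and the Poincar\'e inequality. Their theorem assumes a lower bound on $\Pr[S\not\subseteq J]$, whereas Lemma~\ref{Sample} bounds only $\E|S\setminus J|$. We therefore prove the version we need.

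\begin{lemma}\label{Count}
There is a constant $\ell_0$ for which the following holds. Let $\ell\ge\ell_0$ and $0\le\ell'\le\ell$ be integers, let $\gamma>0$, and put $r=\lfloor(\log\ell)/10\rfloor$ and $T=6\ell/(\gamma r)$. There is a procedure {\bf Count} that takes $\Poi(T)$ independent copies of a random set $S\subseteq[m]$ and has the following guarantees whenever $|S|\le2^{r+2}$ always and $\E|S|\le\gamma r/10$.
\begin{enumerate}
\item If $\Pr[i\in S]>0$ for at most $\ell'$ elements $i$, it accepts with probability at least $1-\eta$.
\item If $\E|S\setminus J|\ge\gamma$ for every $J$ with $|J|\le\ell'$, it rejects with probability at least $1-\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N_i$ be the number of copies that contain $i$. Then $N_i\sim\Poi(\lambda_i)$, where $\lambda_i=T\,\Pr[i\in S]$. Define
$$\varphi(j)=1-\frac{2\cdot j!\,(-4r)^j}{(2j+2)!},\quad W=\sum_{i=1}^m\varphi(N_i),\quad a=\frac3r,\quad\Delta=\frac{a\ell}{a+2\ln\ell}.$$
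The procedure rejects if more than $\ell'$ of the $N_i$ are positive, or if $W>\ell'+\Delta/2$. Otherwise it accepts.

\medskip\noindent{\bf Expectation.} We have $\varphi(0)=0$. For $\lambda>0$ and $\theta=\sqrt{r\lambda}$,
$$\E[\varphi(\Poi(\lambda))]=1-e^{-\lambda}\sum_{j\ge0}\frac{2(-4\theta^2)^j}{(2j+2)!}=1-e^{-\lambda}\,\frac{\sin^2\theta}{\theta^2}.$$
We use the inequality $\sin^2\theta/\theta^2\le1/(1+\theta^2/3)$. For $\theta^2\ge3/2$, it follows from $\sin^2\theta\le1$. For $\theta^2<3/2$, the alternating series bounds the left side by $1-\theta^2/3+2\theta^4/45$, whose product with $1+\theta^2/3$ is $1-\theta^4/15+2\theta^6/135\le1$. Hence
\begin{equation}\label{EqPhi}
\frac{\lambda}{a+\lambda}\le\E[\varphi(\Poi(\lambda))]\le1.
\end{equation}

\medskip\noindent{\bf Variance.} Since $4^j\le(2j+1)\binom{2j}{j}$, we have $|1-\varphi(j)|\le r^j/(j+1)!\le e^r$. So one more copy equal to $A$ changes $W$ by at most $2e^r|A|$. The numbers of copies equal to the various sets $A$ are independent Poisson variables with means $T\,\Pr[S=A]$. By Lemma~\ref{Poincare}, and since $T\,\E|S|\le\ell$ and $2e^2<16$,
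$$\Var[W]\le4e^{2r}\,T\,\E[|S|^2]\le16(2e^2)^r\ell\le16\,\ell^{1.4}.$$
On the other hand, $\Delta=\Omega(\ell/\log^2\ell)$. For large $\ell_0$, Chebyshev's inequality shows that $|W-\E[W]|<\Delta/2$ with probability at least $1-\eta$.

\medskip
In case 1, at most $\ell'$ of the $N_i$ are positive, and $\E[W]\le\ell'$ by (\ref{EqPhi}). This proves item 1.

In case 2, order the elements so that $\lambda_1\ge\lambda_2\ge\cdots$. Then $\sum_{i>\ell'}\lambda_i\ge T\gamma=2a\ell$. Let $\lambda^*=\lambda_{\ell'+1}$. If $\lambda^*\ge2\ln\ell$, then $N_1,\ldots,N_{\ell'+1}$ are all positive with probability at least $1-(\ell+1)/\ell^2\ge1-\eta$. Otherwise, by (\ref{EqPhi}),
$$\E[W]\ge\frac{\ell'\lambda^*}{a+\lambda^*}+\frac{2a\ell}{a+\lambda^*}\ge\ell'+\frac{a\ell}{a+\lambda^*}\ge\ell'+\Delta.$$
This proves item 2.\qed
\end{proof}

\section{Testing Algorithm via Relevant Blocks Sampler}\label{SecTester}
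We now prove the upper bounds. We take $\ell_0$ large enough that $r\ge1$ and $2^{r+2}\le\ell$ for all $\ell\ge\ell_0$.

\begin{lemma}\label{Upper}
For $k\ge2$ and $0<\epsilon<1/2$, we have $Q(k,\epsilon)=O(k\log k+L/(\epsilon\log L))$ and $Q_1(k,\epsilon)=O(k\log k+L/\epsilon)$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Testing Algorithm for $k$-\textsc{Junta}}\label{AlgTest}
At every step, Reject as soon as the system has more than $k$ sets.
\begin{algorithmic}[1]
\STATE Partition $[n]$ at random into $m=ck^2$ blocks.
\STATE\label{StFind} Run Find. If it fails, Accept. Otherwise take its $t$-system and let $\ell=k-t$.
\IF{one-sided error is required or $\ell<\ell_0$}
\STATE\label{StOne} Make $\lceil4(\ell+1)/(\eta\epsilon)\rceil$ trials, extending the system after each success. Accept.
\ENDIF
\STATE Let $r=\lfloor(\log\ell)/10\rfloor$, $\gamma=\epsilon/32$, $\mu=\gamma r/10$ and $T_1=\lceil2\ell/(\eta\mu)\rceil$.
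\STATE\label{StGrow} Choose $\tau\in\{0,\ldots,T_1-1\}$ uniformly. Repeat $\tau$ times: run {\bf Sample}$(X,r)$ and add the $|S|$ sets it returns to the system.
\STATE\label{StCount} Fix the system, and let $j$ be its size. Run {\bf Count} with $\ell'=k-j$ on independent outputs of {\bf Sample}$(X,r)$, and return its answer.
\end{algorithmic}
\end{algorithm}

\begin{proof}
Consider Algorithm~\ref{AlgTest}. If it continues after step~\ref{StFind}, then $t=\lceil\log(1/\epsilon)\rceil\le k$, and so $0\le\ell\le\log(2^k\epsilon)\le L$.

We first treat the branch in step~\ref{StOne}. It rejects only after finding a $(k+1)$-system, so it never rejects a $k$-junta. If the partition is good, then by Lemma~\ref{System} the expected number of trials needed for $\ell+1$ successes is at most $4(\ell+1)/\epsilon$. By Lemmas~\ref{Partition} and~\ref{Find} and Markov's inequality, an $\epsilon$-far function is accepted with probability at most $1/6+2\eta<1/3$. The number of queries is $O(k\log k+(\ell+1)/\epsilon)$. This proves the bound on $Q_1$, and the bound on $Q$ when $\ell<\ell_0$.

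Now consider the other branch. Fix the partition and the output of Find. Imagine step~\ref{StGrow} running for all $T_1$ rounds. Let $M_s$ be the value of $\E|S|$ for the system held after $s$ rounds, with $M_s=0$ if the algorithm has already rejected. Then $M_s$ is the conditional expected growth of the system in the next round. The total growth is at most $\ell+2^{r+2}\le2\ell$. Therefore,
\begin{equation}\label{EqM}
\sum_{s<T_1}\E[M_s]\le2\ell,\qquad\E[M_\tau]\le\eta\mu,\qquad\Pr[M_\tau>\mu]\le\eta.
\end{equation}
If step~\ref{StCount} is reached with $M_\tau\le\mu$, then $S$ satisfies both size conditions of Lemma~\ref{Count}.

\medskip\noindent{\bf Completeness}: Let $f$ be a $k$-junta. By Lemma~\ref{System}, the system never has more than $k$ sets. In step~\ref{StCount}, an element $i$ can appear in $S$ only if $Z_i$ contains a relevant coordinate, and there are at most $\ell'$ such $i$. By (\ref{EqM}) and Lemma~\ref{Count}, the algorithm rejects with probability at most $2\eta$.

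\medskip\noindent{\bf Soundness}: Let $f$ be $\epsilon$-far from every $k$-junta. Suppose the partition is good and step~\ref{StCount} is reached with $M_\tau\le\mu$. For every $J$ with $|J|\le\ell'$, Lemmas~\ref{System} and~\ref{Sample} give
$$8\gamma=\frac\epsilon4\le\Inf_f(Z_{[m]\setminus J})\le4\,\E|S\setminus J|+\frac{40\mu}{r}=4\,\E|S\setminus J|+4\gamma.$$
So $\E|S\setminus J|\ge\gamma$, and {\bf Count} rejects with probability at least $1-\eta$. Adding the failure probabilities in Lemma~\ref{Partition}, Lemma~\ref{Find} and (\ref{EqM}), the algorithm accepts with probability at most $1/6+3\eta$.

\medskip\noindent{\bf Query Complexity}: Let $f$ be any function. By Lemma~\ref{Sample} and (\ref{EqM}), step~\ref{StGrow} makes at most $2T_1+O(\ell\log k)$ queries in expectation. Step~\ref{StCount} makes at most $T(2+O(\log k)\E[M_\tau])=2T+O(\ell\log k)$, since $T\mu\le\ell$. Both $T$ and $T_1$ are $O(\ell/(\epsilon\log\ell))$. With Lemma~\ref{Find}, the expected total is at most some $q=O(k\log k+L/(\epsilon\log L))$ that does not depend on $f$.

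To get a worst-case bound, stop and accept if more than $q/\eta$ queries are needed. The soundness error is then at most $1/6+4\eta=1/3$.\qed
\end{proof}

\section{Lower Bounds}\label{SecLower}
In this section, $\epsilon\le1/64$ and $L$ exceeds a large absolute constant. The notation $o(1)$ refers to $L\to\infty$, uniformly in $k$ and $\epsilon$. Let
$$\ell=\lfloor L/2\rfloor,\qquad\rho=8\epsilon\le\frac18,\qquad\beta=\frac{-\ln(1-\rho)}{\ell}\le\frac{10\epsilon}{\ell},\qquad N=2^{k-\ell}.$$
Then $1-e^{-\beta\ell}=\rho$ and $\rho N=8(2^L-4)2^{-\ell}\ge2^\ell$.

Our functions have $k+\ell$ variables: an {\it address} $x\in\{0,1\}^{k-\ell}$ and {\it data} $y\in\{0,1\}^{2\ell}$. Given $p\in[0,\infty)^{2\ell}$, draw independent variables $P_{x,i}\sim\Poi(p_i)$ for all addresses $x$ and all $i\in[2\ell]$. Let
$$S(x)=\{i\mid P_{x,i}>0\}\qquad\mbox{and}\qquad f_p(x,y)=\bigoplus_{i\in S(x)}y_i.$$
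If at most $\ell$ of the $p_i$ are nonzero, then $f_p$ is a $k$-junta.

\begin{lemma}\label{Far}
If all $p_i\ge\beta$, and at least $\ell$ of them equal $\beta$, then with probability $1-o(1)$, $f_p$ is $\epsilon$-far from every $k$-junta.
\end{lemma}
\begin{proof}
For $I\subseteq[2\ell]$ with $|I|=\ell$, let $U_I=\{x\mid S(x)\cap I\ne\emptyset\}$. Each address is in $U_I$ independently with probability at least $\rho$. By Chernoff's bound, with probability at least $1-4^\ell e^{-\rho N/8}=1-o(1)$, we have $|U_I|\ge\rho N/2$ for all such $I$.

Fix a set $I_0$ of $\ell$ indices with $p_i=\beta$, and let $U=U_{I_0}$. For an address coordinate $c$, the number of edges $\{x,x\oplus\{c\}\}$ with both ends in $U$ is binomial with parameters $N/2$ and $\rho^2$. Its mean is at most $\rho N/16$. By Chebyshev's inequality, it exceeds $\rho N/8$ with probability at most $(\rho^2N/2)/(\rho N/16)^2=128/N$. There are $\log N$ address coordinates. So, with probability $1-o(1)$, every direction $c$ has at least $\rho N/2-2\cdot\rho N/8=\rho N/4$ edges with exactly one end in $U$.

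Assume both events, and let $g$ be a $k$-junta. Then $g$ ignores an address coordinate, or it ignores a set $I$ of $\ell$ data coordinates.

Suppose $g$ ignores address coordinate $c$. For each of the above edges $\{x,x'\}$ in direction $c$, we have $S(x)\ne S(x')$. So $f_p(x,y)\ne f_p(x',y)$ for half of all $y$, and $g$ errs on one point of each such pair. The distance is at least $\rho/8=\epsilon$.

Suppose $g$ ignores $I$. For every $x\in U_I$, it errs on half of all $y$. The distance is at least $\rho/4\ge\epsilon$.\qed
\end{proof}

The next lemma is an explicit form of the moment matching used in~\cite{WY}.

\begin{lemma}\label{Moments}
For every integer $d\ge1$, there are random variables $\xi_{\rm yes},\xi_{\rm no}\in[0,9d^2]$ with the same first $d$ moments such that $\Pr[\xi_{\rm yes}\ne0]\le1/3$, $\xi_{\rm no}\ge1$ always, and $\Pr[\xi_{\rm no}=1]\ge0.9$.
\end{lemma}
\begin{proof}
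For integers $-d<j\le d$, let $s_j=1+8d^2\sin^2(j\pi/(2d))$. Then $s_0=1$ and $1+8j^2\le s_j\le9d^2$. Hence
$$1\le H:=\sum_{j\ {\rm even}}\frac1{s_j}\le1+\frac{\pi^2}{96}<\frac{10}{9}\qquad\mbox{and}\qquad\sum_{j\ {\rm odd}}\frac1{s_j}\le\frac{\pi^2}{32}<\frac13.$$
For $\xi_{\rm no}$, put mass $1/(Hs_j)$ on $s_j$ for each even $j$. For $\xi_{\rm yes}$, do the same for each odd $j$, and put the remaining mass on $0$.

For $1\le c\le d$, the $c$th moments differ by $H^{-1}\sum_j(-1)^js_j^{c-1}$. Let $\omega=e^{\pi\sqrt{-1}/d}$. Since $s_j=1+4d^2-2d^2(\omega^j+\omega^{-j})$, the sequence $(-1)^js_j^{c-1}$ is a linear combination of the sequences $\omega^{bj}$ with $0<b<2d$. Each of these sums to zero over $2d$ consecutive values of $j$.\qed
\end{proof}

\begin{lemma}\label{Lower}
Let $\epsilon\le1/64$ and let $L$ be large enough. Every testing algorithm for $k$-\textsc{Junta} on $k+\lfloor L/2\rfloor$ variables makes $\Omega(L/(\epsilon\log L))$ queries. If it has one-sided error, it makes $\Omega(L/\epsilon)$ queries.
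\end{lemma}
\begin{proof}
Consider an algorithm with $q$ queries. When it queries $(x,y)$, give it the whole row $(P_{x,i})_i$. This only helps it. Given $p$, each new address yields a fresh independent row, however the address was chosen. So the algorithm can be simulated from $q$ independent rows.

\medskip\noindent{\bf Two-sided error.} Let $d=\lceil\log(20\ell)\rceil$. In the yes case, the $p_i$ are independent copies of $\beta\xi_{\rm yes}$. In the no case, they are independent copies of $\beta\xi_{\rm no}$. By Chernoff's bound and Lemma~\ref{Far}, with probability $1-o(1)$ the function $f_p$ is a $k$-junta in the yes case and is $\epsilon$-far in the no case. The two acceptance probabilities thus differ by at least $1/3-o(1)$.

Given the column sums of the $q$ rows, the distribution of the rows does not depend on $p$. The $2\ell$ column sums are independent copies of $\Poi(q\beta\xi_{\rm yes})$ or of $\Poi(q\beta\xi_{\rm no})$. Let $\delta$ be the total variation distance between these two mixtures. Then $2\ell\delta\ge1/3-o(1)$.

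Suppose $\Lambda:=9d^2q\beta\le d/(4e)$. In the expansion
$$\Pr[\Poi(\lambda)=c]=\sum_{j\ge c}(-1)^{j-c}\binom jc\frac{\lambda^j}{j!},$$
the terms with $j\le d$ have the same expectation under both mixtures, and $0\le\lambda\le\Lambda$. Summing over $c$, we get
$$2\delta\le\sum_{j>d}\frac{(2\Lambda)^j}{j!}\le\sum_{j>d}\left(\frac{2e\Lambda}{j}\right)^j\le2^{-d}\le\frac1{20\ell},$$
a contradiction. Therefore $q>1/(36ed\beta)\ge\ell/(360ed\epsilon)=\Omega(L/(\epsilon\log L))$.

\medskip\noindent{\bf One-sided error.} Take $p_i=\beta$ for all $i$. By Lemma~\ref{Far}, the algorithm rejects $f_p$ with probability at least $2/3-o(1)$. The sum of $|S(x)|$ over the distinct queried addresses has expectation at most $2\ell\beta q\le20\epsilon q$.

If $q\le\ell/(40\epsilon)$, then this sum is at most $\ell$ with probability at least $1/2$. In that event, setting $S(x)=\emptyset$ at all other addresses gives a $k$-junta that is consistent with every answer, so the algorithm accepts. This is a contradiction. Hence $q>\ell/(40\epsilon)=\Omega(L/\epsilon)$.\qed
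\end{proof}

\section{Results}\label{SecResults}
We now derive the theorems stated in the introduction.

\medskip\noindent{\it Proof of Theorem~\ref{Th1}.} The upper bounds are Lemma~\ref{Upper}. Lemma~\ref{SaglamLemma} gives the lower bound $\Omega(k\log k)$. This suffices when $\epsilon>1/64$, since then $L/\epsilon=O(k)$. When $\epsilon\le1/64$ and $L$ is large, Lemma~\ref{Lower} gives the second term.

When $\epsilon\le1/64$ and $L=O(1)$, the second term is the known bound $\Omega(1/\epsilon)$~\cite{BG,Fischer}. To see it directly, let each value of $f$ be $1$ independently with probability $2\epsilon$. For large $n$, Chernoff's bound and a union bound show that $f$ is $\epsilon$-far from every $k$-junta with probability close to $1$. But $q$ queries distinguish $f$ from the zero function with advantage at most $2\epsilon q$.\qed

\medskip\noindent{\it Proof of Theorem~\ref{Th2}.} Item~\ref{T21} follows from Theorem~\ref{Th1} and $L\le2+2^k\epsilon$. It implies the ``if'' part of item~\ref{T22}. Conversely, $Q(k,\epsilon)=O(1/\epsilon)$ forces $L/\log L=O(1)$, that is, $2^k\epsilon=O(1)$. Since $Q\le Q_1$, this covers $Q_1$ too.

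For item~\ref{T23}, if $L\le2\phi\log\phi+4$, then $L/\log L=O(\phi)$. Otherwise, $1/\epsilon=2^k/(2^L-4)\le2^{k-L+1}$ and $L\le2^{L/2}$, so $L/\epsilon\le2^{k+1-L/2}\le2^{k-\phi\log\phi}$.

For item~\ref{T24}, Theorem~\ref{Th1} gives an absolute constant $C$ such that $Q(k,\epsilon)\ge2\phi/\epsilon$ whenever $L\ge C\phi\log\phi$. Let $\epsilon=2^{C\phi\log\phi-k}$. If $\epsilon<1/2$, then $\psi\ge\phi/\epsilon\ge1/\epsilon$. Otherwise, $\phi\ge2\ge1/\epsilon$. In both cases, $\psi+\phi\ge2^{k-C\phi\log\phi}$.\qed

\begin{thebibliography}{99}
\bibitem{ABRW} A. Ambainis, A. Belovs, O. Regev, and R. de Wolf. Efficient quantum algorithms for (gapped) group testing and junta testing. In SODA, 2016.
\bibitem{AS} A. At{\i}c{\i} and R. A. Servedio. Quantum algorithms for learning and testing juntas. Quantum Information Processing 6(5), 2007.
\bibitem{BGY} J. Bao, M. Gao, and P. Yao. Optimal quantum junta testing. arXiv:2609.37926, 2026.
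\bibitem{Blais09} E. Blais. Testing juntas nearly optimally. In STOC, 2009.
\bibitem{BWY} E. Blais, A. Weinstein, and Y. Yoshida. Partially symmetric functions are efficiently isomorphism-testable. In FOCS, 2012. arXiv:1112.5741.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. 47(3), 1993.
\bibitem{BG} N. H. Bshouty and O. Goldreich. On properties that are non-trivial to test. ECCC, 2022.
\bibitem{BH} N. H. Bshouty and G. Haddad. Classes testable with $O(1/\epsilon)$ queries for $\epsilon$ below an $n$-independent threshold. arXiv:2604.05615, 2026.
\bibitem{CG} H. Chockler and D. Gutfreund. A lower bound for testing juntas. Inf. Process. Lett. 90(6), 2004.
\bibitem{FH} R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. In STOC, 2025.
\bibitem{Fischer} E. Fischer. A basic lower bound for property testing. arXiv preprint, 2024.
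\bibitem{FKRSS} E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky. Testing juntas. J. Comput. Syst. Sci. 68(4), 2004.
\bibitem{LP} G. Last and M. Penrose. Lectures on the Poisson Process. Cambridge University Press, 2017.
\bibitem{LCSSX} Z. Liu, X. Chen, R. A. Servedio, Y. Sheng, and J. Xie. Distribution-free junta testing. In STOC, 2018.
\bibitem{RT} D. Ron and G. Tsur. On approximating the number of relevant variables in a function. ACM Trans. Comput. Theory 5(2), 2013.
\bibitem{RS} R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. SIAM J. Comput. 25(2), 1996.
\bibitem{Saglam} M. Sa\u{g}lam. Near log-convexity of measured heat in (discrete) time and consequences. In FOCS, 2018. arXiv:1808.06717.
\bibitem{VV} G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In STOC, 2011.
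\bibitem{Wang} Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.
\bibitem{WY} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics 47(2), 2019.
\end{thebibliography}

\end{document}
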